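\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newcommand{\En}{\mathcal{E}}

\title{Approximate MAP Estimation for Pairwise Potentials via Separators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum a posteriori (MAP) estimation in a pairwise graphical model amounts to optimizing a sum of vertex and edge potentials. Wang showed that, under a nonnegativity condition, maximizing this sum admits efficient polynomial-time approximation schemes (EPTAS) on planar graphs, bounded-local-treewidth graphs, $H$-minor-free graphs and bounded-crossing-number graphs. We give a short proof that handles the four classes by one argument and keeps the dependence $q^{O(1/\epsilon)}$ on the error $\epsilon$ and the domain size $q$. It uses neither the graph minor structure theorem nor any bound on treewidth in terms of radius. We split the graph recursively by separators, keep the heavy vertices of each separator in a bag, and delete the light ones. Two geometric series bound the total loss. The separator lemma we need is proved from scratch.
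\end{abstract}

\section{Introduction}

\subsection{The Model}

Let $G=(V,E)$ be a simple graph with $n\ge2$ vertices, and let $q\ge2$. Each vertex $v$ carries a variable $\sigma_v\in[q]$ and a potential $\psi_v:[q]\to\mathbb R$. Each edge $uv$ carries a potential $\psi_{uv}:[q]^2\to\mathbb R$, and we write $\psi_{vu}(y,x)=\psi_{uv}(x,y)$. The \emph{energy} of a configuration $\sigma\in[q]^V$ is
\[
\En(\sigma)=\sum_{v\in V}\psi_v(\sigma_v)+\sum_{uv\in E}\psi_{uv}(\sigma_u,\sigma_v).
\]

\noindent\textbf{MAP Estimation}: If $\sigma$ has probability proportional to $\exp(\En(\sigma))$, then the most likely configurations are those of maximum energy.

\smallskip
\noindent\textbf{MAX 2-CSP}: Let each edge potential be the weight of the constraints that are satisfied on that edge. Maximizing the energy is then weighted MAX 2-CSP. Special cases are MAX-CUT, MAX-DICUT and maximizing agreements in correlation clustering with at most $q$ clusters.

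\smallskip
Following Wang~\cite{Wang}, the input also includes numbers $\alpha_{uv}$ with $\alpha_{uv}+\alpha_{vu}=1$, which share each edge potential between its two ends. Put
\[
f_v(\sigma)=\psi_v(\sigma_v)+\sum_{u\in N(v)}\alpha_{vu}\psi_{vu}(\sigma_v,\sigma_u),
\qquad\text{so that}\qquad \En=\sum_{v\in V}f_v .
\]
The hypothesis will be that every $f_v$ is a nonnegative function. Individual potentials may take negative values. Evaluating a potential and doing an arithmetic operation take unit time.

\subsection{Main Results}

An EPTAS finds, for each $0<\epsilon<1$, a solution of value at least $1-\epsilon$ times the optimum, in time $F(\epsilon)\,n^{O(1)}$ for some function $F$. We give a new proof of the main theorem of~\cite{Wang}.

\begin{Thm}\label{thm:main}
If $f_v\ge0$ for all $v\in V$, then maximizing $\sum_v f_v$ admits an EPTAS on planar graphs, bounded-local-treewidth graphs, $H$-minor-free graphs and bounded-crossing-number graphs. The algorithm is deterministic and runs in time $q^{O(1/\epsilon)}n+O(n^2)$, where the constants depend only on the graph class.
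\end{Thm}

As in the proofs of~\cite{Wang}, classes of bounded local treewidth are taken to be minor-closed, and graphs with crossings come with a drawing (see Section~\ref{sec:prelim}). On $H$-minor-free graphs our running time matches that of~\cite{Wang}, where a clique-sum decomposition must first be computed in quadratic time~\cite{GKR}. On the other three classes the running time in~\cite{Wang} has no quadratic term. Section~\ref{sec:linear} recalls the classical shortcut that removes this term there.

\begin{Cor}
Weighted MAX 2-CSP, MAX-CUT, MAX-DICUT and maximizing agreements with $q$ clusters admit EPTASs on these four classes.
\end{Cor}

Indeed, all potentials in these problems are nonnegative, so we may take $\alpha_{uv}=1/2$. The core of the proof of Theorem~\ref{thm:main} is the following statement. Here $w(A)$ means $\sum_{v\in A}w(v)$.

\begin{Thm}\label{thm:delete}
Let $G$ be a $K_h$-minor-free graph with vertex weights $w(v)\ge1$, and let $p\ge1$ be an integer. There are a set $X\subseteq V$ with $w(X)\le w(V)/p$ and a tree decomposition of $G-X$ with at most $2n$ bags, each of size $O(h^4p)$. For fixed $h$ and $w(V)\le n^{O(1)}$, they can be found in time $p^{O(1)}n^{3/2}\log^2n$.
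\end{Thm}

\noindent\textbf{Proofs by layering}: Wang extends Baker's technique~\cite{Baker}, using results of~\cite{Eppstein,DH,GB} for local treewidth and crossings. For $H$-minor-free graphs he relies on the decompositions of DeVos et al.~\cite{DeVos} and Demaine, Hajiaghayi and Kawarabayashi~\cite{DHK}. These give width $O_h(p)$, but they rest on the Robertson--Seymour structure theorem~\cite{RS16}. The simplest earlier route we know that avoids the structure theorem is Dvo\v r\'ak's Baker game~\cite{DvGame}. It starts from a chordal partition into unions of geodesics and composes strategies for repeated layering. Its width bound comes from nested recursions and is not linear in $p$, so it does not give the factor $q^{O(1/\epsilon)}$. Our proof obtains linear width from one separator lemma and one recursion.

\smallskip
\noindent\textbf{Proofs by separators}: Approximation by recursive separators goes back to Lipton and Tarjan~\cite{LT}. With arbitrary weights, the property needed is the one in Theorem~\ref{thm:delete}, called \emph{fractional treewidth-fragility}~\cite{DvFrag,DS}. Romero, Wrochna and \v Zivn\'y~\cite{RWZ} study its use for MAX CSP. Dvo\v r\'ak derived it from strongly sublinear separators when the degree is bounded~\cite{DvFrag}, and without a degree bound when the width may depend polylogarithmically on $n$~\cite{DvSep}. The idea of exempting a few expensive separator vertices also appears in his work~\cite{DvSep,DvWeighted}. What is new here, as far as we know, is the recursion of Section~\ref{sec:minor}. It truncates the weights at a decreasing threshold, and this removes the dependence on both $n$ and the degree.

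\smallskip
\noindent\textbf{Separators with costs}: Our separators have cost proportional to the Euclidean norm of the vertex costs. Djidjev~\cite{Djidjev} proved such a bound for planar graphs. Marx, Pilipczuk and W\k{e}grzycki~\cite{MPW} recently proved it for $H$-minor-free graphs, using the structure theorem. We prove the version we need directly, by adapting the argument of Alon, Seymour and Thomas~\cite{AST}; see~\cite{PRS,CLS} for other variants of that argument.

\subsection{Content Organization}

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:scheme} reduces Theorem~\ref{thm:main} to finding a suitable family of subgraphs of small treewidth. Section~\ref{sec:decomp} proves Theorem~\ref{thm:delete} and constructs this family for each of the four classes.

\section{Preliminaries}\label{sec:prelim}

For $A\subseteq V$, the set $N(A)$ consists of the vertices outside $A$ with a neighbor in $A$. We call $A$ connected if $G[A]$ is connected, and we identify components with their vertex sets.

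\subsection{Tree decomposition and treewidth}

A \emph{tree decomposition} of $G$ is a tree whose nodes carry vertex sets, called \emph{bags}, with two properties. Both ends of each edge lie in a common bag, and the bags containing any given vertex form a nonempty subtree. It follows that the bags meeting a connected set also form a subtree. The \emph{width} is the largest bag size minus one, and the \emph{treewidth} of $G$ is the least possible width.

\subsection{Graph minor}

A \emph{$K_h$-model} is a collection of $h$ disjoint, nonempty, connected vertex sets, every two of which are joined by an edge. A graph is $K_h$-minor-free if it has no such model. An $H$-minor-free graph is $K_h$-minor-free for every $h\ge|V(H)|$, so we only consider cliques, with $h\ge3$. For fixed $h$, a $K_h$-minor-free graph has $O(n)$ edges~\cite{Mader}. We use this fact only for running times.

\subsection{Local treewidth}

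A class has \emph{bounded local treewidth} if, for some function $\lambda$, every ball of radius $r$ in each of its graphs induces treewidth at most $\lambda(r)$. We require the class to be minor-closed. This is the setting of the proof in~\cite{Wang}, which identifies these classes with the apex-minor-free ones. Some such requirement is necessary unless $\mathrm P=\mathrm{NP}$, since cubic graphs have bounded local treewidth and MAX-CUT is APX-hard on them~\cite{AK}.

\subsection{Bounded-crossing-number graph}

Fix a surface and an integer $\varphi$. A \emph{bounded-crossing-number graph} is given with a drawing on that surface in which each edge has at most $\varphi$ crossings~\cite{GB}. As usual, no edge crosses itself or passes through a vertex, and no three edges cross at one point.

\section{Edge Deletion and Proof of the Main Theorem}\label{sec:scheme}

We first change the potentials so that ignoring an edge can only lower the energy. This is a standard reparametrization; see~\cite{Werner}.

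\begin{Lem}\label{lem:nonneg}
If all $f_v\ge0$, then in time $O(q^2(n+|E|))$ one can find nonnegative potentials $g_v$ and $g_{uv}$ with the same energy function $\En$.
\end{Lem}

\begin{proof}
Put $\beta_{vu}(x)=\min_y\alpha_{vu}\psi_{vu}(x,y)$, and define
\[
g_v(x)=\psi_v(x)+\sum_{u\in N(v)}\beta_{vu}(x),\qquad
g_{vu}(x,y)=\psi_{vu}(x,y)-\beta_{vu}(x)-\beta_{uv}(y).
\]
The $\beta$ terms cancel in the energy. The neighbors of $v$ can take their values independently, so $g_v(x)$ is the minimum of $f_v$ subject to $\sigma_v=x$. Hence $g_v\ge0$. Also $\beta_{vu}(x)+\beta_{uv}(y)\le(\alpha_{vu}+\alpha_{uv})\psi_{vu}(x,y)=\psi_{vu}(x,y)$, so $g_{vu}\ge0$.
\end{proof}

The next lemma is the usual junction tree algorithm.

\begin{Lem}\label{lem:dp}
Given a tree decomposition with $O(n)$ bags of size at most $b$, a configuration of maximum energy can be found in time $q^{O(b)}n$.
\end{Lem}

\begin{proof}
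Root the tree, and assign each potential to one bag containing its variables. For each node and each configuration of its bag, compute the largest possible sum of the potentials assigned to its subtree. This is the sum of the node's own potentials plus, for each child, the child's best entry that agrees on the shared vertices. Fill in the tables from the leaves up, and trace back from the root.
\end{proof}

\begin{Def}
An \emph{$\epsilon$-family} for $G$ is a list of spanning subgraphs $G_1,\dots,G_m$ such that each edge of $G$ is missing from at most $\epsilon m$ of them. Each $G_\ell$ comes with a tree decomposition that has $O(n)$ bags of size $O(1/\epsilon)$.
\end{Def}

\begin{Lem}\label{lem:family}
On each of the four classes, an $\epsilon$-family with $m=O(\epsilon^{-1}\log n)$ can be computed in time $\epsilon^{-O(1)}n^{3/2}\log^3n$.
\end{Lem}

We prove Lemma~\ref{lem:family} in Section~\ref{sec:decomp}. The main theorem follows from it by Baker's averaging argument.

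\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the potentials of Lemma~\ref{lem:nonneg} and the family of Lemma~\ref{lem:family}. Let $\En_\ell$ be the sum of all $g_v$ and of those $g_{uv}$ with $uv\in E(G_\ell)$. Find a maximizer $\sigma^\ell$ of each $\En_\ell$ by Lemma~\ref{lem:dp}, and output the one with the largest energy $\En$. Let $\sigma^*$ maximize $\En$. All terms are nonnegative and each occurs in at least $(1-\epsilon)m$ of the $\En_\ell$, so
\[
\max_\ell\En(\sigma^\ell)\ \ge\ \frac1m\sum_\ell\En_\ell(\sigma^\ell)\ \ge\ \frac1m\sum_\ell\En_\ell(\sigma^*)\ \ge\ (1-\epsilon)\En(\sigma^*).
\]
The total time is at most $Qn^{5/3}$, where $Q=q^{O(1/\epsilon)}$. This is at most $n^2$ if $Q\le n^{1/3}$, and at most $Q^3n$ otherwise.
\end{proof}

\section{Graph Decompositions}\label{sec:decomp}

\subsection{Separators with Vertex Costs}

In the following lemma, $c$ measures the price of the separator and $\mu$ measures its balance.

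\begin{Lem}\label{lem:sep}
Let $G$ be $K_h$-minor-free. Let $c:V\to\mathbb R_{>0}$, $\mu:V\to\mathbb R_{\ge0}$ and $L>0$ satisfy $\sum_vc(v)^2\le L^2$. Then there is a set $S$ with $c(S)\le2h^2L$ such that every component $K$ of $G-S$ has $\mu(K)\le\mu(V)/2$. For fixed $h$, it can be found in time $O(n^{3/2}\log n)$.
\end{Lem}

\begin{proof}
Call a set $A$ \emph{big} if $\mu(A)>\mu(V)/2$. If $G$ has no big component, take $S=\emptyset$. Otherwise we maintain a $K_{t+1}$-model $C,M_1,\dots,M_t$ such that
\begin{equation}\label{eq:inv}
C\text{ is big},\qquad N(C)\subseteq M_1\cup\dots\cup M_t,\qquad c(N(C)\cap M_i)\le2hL\ \text{ for all }i.
\end{equation}
Initially $C$ is the big component of $G$ and $t=0$. We always have $t+1<h$.

Let $Y\subseteq C$ have cost at most $2hL$. To \emph{try} $Y$ means to look for a big component of $G[C]-Y$. If there is none, we stop and output $S=N(C)\cup Y$. This is correct because $c(S)\le(t+1)\cdot2hL\le 2h^2L$ and no set disjoint from $C$ is big.

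Each round goes as follows. For $v\in C$, let $d_i(v)$ be the least total vertex cost of a path in $G[C]$ from a neighbor of $M_i$ to $v$, counting both ends. For a radius $\rho\ge0$, put
\[
I_i=\{v\in C: d_i(v)\le\rho\},\qquad Z_i=\{v\in C: d_i(v)-c(v)\le\rho<d_i(v)\}.
\]
Then $M_i\cup I_i$ is connected and $Z_i=C\cap N(M_i\cup I_i)$. A vertex $v$ belongs to $Z_i$ for an interval of radii of length $c(v)$. So the average of $c(Z_i)$ over $\rho\in[L,2L]$ is at most $\sum_vc(v)^2/L\le L$. For each $i$, fix a radius in $[L,2L]$ with $c(Z_i)\le L$.

Try $Z_1\cup\dots\cup Z_t$, and suppose that it leaves a big component $K$. Since $K$ is connected and avoids $Z_i$, it is either contained in $I_i$ or disjoint from $I_i$.
\begin{enumerate}
\item[(a)] \emph{$K$ is disjoint from some $I_i$.} Add $I_i\cup Z_i$ to $M_i$, and replace $C$ by the component of $G[C]-(I_i\cup Z_i)$ that contains $K$. The vertices of the new $M_i$ adjacent to the new $C$ all lie in $Z_i$, so their total cost is at most $L$.
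\item[(b)] \emph{$K$ is contained in every $I_i$.} Pick $r\in K$. Let $M$ consist of $r$ and, for each $i$, a path in $G[C]$ of cost at most $2L$ from a neighbor of $M_i$ to $r$. While $c(M)<L$ and $M\ne C$, add to $M$ an adjacent vertex of $C$. Every vertex costs at most $L$, so $c(M)\le2hL$. Try $M$. If a big component remains, make it the new $C$ and put $M_{t+1}=M$.
\end{enumerate}
In both cases, finish the round by discarding every $M_j$ that is not adjacent to the new $C$. We again have a clique model satisfying~\eqref{eq:inv}.

Each completed round removes cost at least $L$ from $C$. In (b) this holds by construction. In (a) the set $Z_i$ is nonempty because $I_i\ne C$, and a cheapest path to a vertex of $Z_i$ lies in $I_i\cup Z_i$ and costs more than $L$. By Cauchy--Schwarz $c(V)\le\sqrt n\,L$, so we stop within $\sqrt n+1$ rounds. A round takes time $O(n\log n)$, using Dijkstra's algorithm and a sweep over the radii for each $i$.
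\end{proof}

\subsection{$H$-minor-free Graphs}\label{sec:minor}

Suppose we split the graph recursively and delete whole separators. Then a heavy vertex may be deleted, and a vertex may be charged at every level of the recursion. We avoid both problems with a decreasing threshold $\tau$. Separator vertices of weight at least $\tau$ are kept, and a vertex pays a significant charge only while $\tau$ is close to its own weight.

\begin{proof}[Proof of Theorem~\ref{thm:delete}]
Put $k=128h^2p$ and $s=8h^2k$. A \emph{scale} is a number $\tau\in\{1,\frac43,(\frac43)^2,\dots\}$. Define
\[
c_\tau(v)=\min\{1,w(v)/\tau\},\qquad a_\tau(U)=\sum_{v\in U}c_\tau(v)^2 .
\]
We need two facts:
\begin{gather}
a_{3\tau/4}(U)\le2a_\tau(U),\label{eq:step}\\
\sum_{\text{scales }\tau}\tau\,c_\tau(v)^2=\sum_{\text{scales }\tau}\min\{\tau,w(v)^2/\tau\}\le8w(v).\label{eq:geom}
\end{gather}
The first holds because $(4/3)^2<2$. For the second, split the sum at $\tau=w(v)$. Each part is a geometric series with ratio $3/4$ whose largest term is at most $w(v)$.

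\smallskip
\noindent\emph{The recursion.} A call receives disjoint sets $U\neq\emptyset$ and $B$ with $|B|\le2s$. Here $U$ is the part still to be processed and $B$ is its boundary. The first call is $(V,\emptyset)$.
\begin{enumerate}
\item Let $\tau$ be the smallest scale with $a_\tau(U)\le k^2$. Give each $v\in U$ the cost $c_\tau(v)$, and each vertex of $B$ the cost $1$. The squared costs sum to at most $k^2+2s\le(2k)^2$.
\item Apply Lemma~\ref{lem:sep} twice to $G[U\cup B]$ with $L=2k$. The first time, let $\mu$ be $c_\tau^2$ on $U$ and zero on $B$. The second time, let $\mu$ be the indicator of $B$. The union $S$ of the two separators costs at most $s$, and every component $K$ of $G[U\cup B]-S$ satisfies
\begin{equation}\label{eq:half}
a_\tau(K\cap U)\le a_\tau(U)/2,\qquad |K\cap B|\le|B|/2 .
\end{equation}
\item Let $Z$ be the set of vertices of $S$ of cost $1$, so $|Z|\le s$. Delete $D=S\setminus Z$, which is a subset of $U$, and create the bag $B\cup Z$.
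\item For each component $K$ that meets $U$, make the call $\bigl(K\cap U,\ (K\cap B)\cup Z\bigr)$, and attach its bag as a child of $B\cup Z$.
\end{enumerate}
By~\eqref{eq:half}, each new boundary has at most $s+s$ vertices and each new set $K\cap U$ is a proper subset of $U$. So the recursion is well defined and terminates. Let $X$ be the set of all deleted vertices.

\smallskip
\noindent\emph{The tree decomposition.} We claim that the bags of a call $(U,B)$ and its descendants form a tree decomposition of $G[U\cup B]$ minus the vertices that these calls delete. The child for $K$ works on $G[K\cup Z]$ and deletes only vertices of $K\cap U$. The graphs of different children overlap only in $Z$. Each of them meets $B\cup Z$ exactly in the child's boundary, which lies in the child's own bag. Every vertex or edge of $G[U\cup B]-D$ outside these graphs lies within $B\cup Z$. The claim follows by induction.

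Each bag has size at most $3s=O(h^4p)$. The sets $U$ of the calls are distinct and nonempty, and any two are nested or disjoint. So there are at most $2n$ bags.

\smallskip
\noindent\emph{The deleted weight.} At scale $1$ every cost is $1$, so nothing is deleted. Consider a call at a scale $\tau>1$. The minimality of $\tau$ and~\eqref{eq:step} give $a_\tau(U)>k^2/2$. Each vertex of $D$ has weight exactly $\tau$ times its cost, so
\[
w(D)\le\tau s\le\frac{2s}{k^2}\sum_{v\in U}\tau\,c_\tau(v)^2 .
\]
By~\eqref{eq:step} and~\eqref{eq:half}, each child has $a_{3\tau/4}(K\cap U)\le a_\tau(U)\le k^2$, so its scale is at most $3\tau/4$. The children of a call at scale $1$ stay at scale $1$. Hence a vertex $v$ belongs to the set $U$ of at most one call at each scale $\tau>1$. Summing over all calls and using~\eqref{eq:geom}, we get
\[
w(X)\le\frac{2s}{k^2}\cdot8\,w(V)=\frac{w(V)}{p}.
\]

\noindent\emph{The running time.} The first scale is at most $\frac43w(V)$. At each step either the scale drops, or it equals $1$ and $|U|=a_1(U)$ is at least halved. So the recursion has depth $O(\log n)$. The sets $U$ at one depth are disjoint, and each call works on at most $|U|+2s$ vertices. By Lemma~\ref{lem:sep}, each depth takes time $p^{O(1)}n^{3/2}\log n$.
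\end{proof}

We do not know which vertices matter to the optimal configuration, so we need deletion sets that are spread evenly over all vertices. The standard method of multiplicative weights~\cite{AHK} provides them.

\begin{Cor}\label{cor:spread}
Fix $h$. Given a $K_h$-minor-free graph $G$ and an integer $p\ge1$, put $m=p\lceil\log_2n\rceil$. In time $p^{O(1)}n^{3/2}\log^3n$ one can find sets $X_1,\dots,X_m$ such that each vertex lies in at most $3m/p$ of them, together with a tree decomposition of each $G-X_\ell$ that has $O(n)$ bags of size $O(p)$.
\end{Cor}

\begin{proof}
Start with all weights equal to $1$. For $\ell=1,\dots,m$, obtain $X_\ell$ from Theorem~\ref{thm:delete} and double the weights of its vertices. The total weight never exceeds
\[
n(1+1/p)^m\le 2^{m/p}e^{m/p}\le 2^{3m/p}\le 8n^3 .
\]
A vertex that lies in $j$ of the sets ends with weight $2^j$, so $j\le3m/p$.
\end{proof}

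Now take $p=\lceil6/\epsilon\rceil$, and obtain $G_\ell$ from $G$ by removing the edges that meet $X_\ell$. Each edge is removed at most $6m/p\le\epsilon m$ times. The vertices of $X_\ell$ are isolated in $G_\ell$ and get bags of their own. This proves Lemma~\ref{lem:family} for $H$-minor-free graphs.

\subsection{Planar and Bounded-local-treewidth Graphs}

Both are special cases of Section~\ref{sec:minor}. Planar graphs are $K_5$-minor-free. A clique $K_h$ has radius $1$ and treewidth $h-1$, so a minor-closed class with local treewidth at most $\lambda$ excludes $K_h$ as a minor whenever $h>\lambda(1)+1$.

\subsection{Bounded-crossing-number Graphs}

We pass to a graph without crossings, as in~\cite{GB,DEW}. Let $G'$ be obtained from $G$ by placing a new vertex at each crossing. Each edge $e$ of $G$ becomes a path $P_e$ in $G'$ with at most $\varphi+2$ vertices. The graph $G'$ is embedded in the surface, so by Euler's formula it is $K_h$-minor-free for some constant $h$. It has $O(n)$ vertices, because $E$ splits greedily into $\varphi+1$ crossing-free sets, each of size $O(n)$ by Euler's formula.

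Apply Corollary~\ref{cor:spread} to $G'$ with $p=\lceil3(\varphi+2)/\epsilon\rceil$. Let $G_\ell$ keep the edges $e$ of $G$ for which $P_e$ avoids $X_\ell$. Each edge is missing at most $(\varphi+2)\cdot3m/p\le\epsilon m$ times.

It remains to decompose $G_\ell$. Orient its edges arbitrarily. For $v\in V\setminus X_\ell$, let $R_v$ consist of $v$ and the inner vertices of $P_e$ for all edges $e$ of $G_\ell$ that leave $v$. Replace each bag of the decomposition of $G'-X_\ell$ by the set of those $v$ for which $R_v$ meets the bag. Each $R_v$ is connected in $G'-X_\ell$, and $R_u$ is joined to $R_v$ by an edge whenever $uv\in E(G_\ell)$. So we obtain a tree decomposition of $G_\ell$ once the isolated vertices in $V\cap X_\ell$ get bags of their own. Each vertex of $G'$ lies in at most two sets $R_v$, so the bag sizes at most double. This completes the proofs of Lemma~\ref{lem:family} and Theorem~\ref{thm:main}.

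\subsection{A Remark on Linear Time}\label{sec:linear}

Nothing above depends on this remark, which records the classical argument of~\cite{Baker,Eppstein}. In a minor-closed class of bounded local treewidth, every graph of radius $r$ has treewidth $O(r)$~\cite{DH}. The graphs embeddable in a fixed surface form such a class~\cite{Eppstein}. In each component of a graph in such a class, run a breadth-first search, and let $X_\ell$ consist of the layers congruent to $\ell$ modulo $p$. A component of $G-X_\ell$ lies in fewer than $p$ consecutive layers. Contracting the earlier layers and deleting the later ones gives radius at most $p$, so $G-X_\ell$ has treewidth $O(p)$. A tree decomposition of width $O(p)$ can then be found in time $2^{O(p)}n$~\cite{BDDFLP}. Using these $p$ disjoint sets in place of Corollary~\ref{cor:spread} gives total time $q^{O(1/\epsilon)}n$ on planar, bounded-local-treewidth and bounded-crossing-number graphs.

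\section{Conclusion}

We have derived the EPTAS for energy maximization on all four classes from one elementary separator lemma and one recursion. The width $O(h^4/\epsilon)$ is linear in $1/\epsilon$ and polynomial in the size of the excluded clique, and we have not tried to optimize it. Our deletion sets may overlap. This is harmless for approximation, but it means that we do not reprove the vertex partition theorem of~\cite{DeVos}. It would be interesting to know whether that theorem has an equally short proof.

\end{document}
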